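# Learning to Sample in Stages: Lower Bounds for Counting with Learned Strata

Claude

*Autonomous unpublished manuscript*

## Abstract

Learned stratified sampling estimates a count by ordering objects with a classifier, designing strata from a pilot sample, and then sampling the strata. We ask how close any method with $n$ predicate evaluations can come to the variance of the best design with $H$ strata. We take the ordering as given, fix $H\ge3$, and let the number of objects be large. If the scale of the optimal variance is known, we determine the smallest achievable excess error up to a constant factor, and show that two stages achieve it. If the scale is unknown, every two-stage method exceeds this excess by a factor $\Omega(n^{1/6})$ on some predicate. For $r\ge2$ stages, the best possible factor is $\Theta(n^{2/(5\cdot3^{r-1}-3)})$, so a bounded factor takes $\log_3\log n\pm O(1)$ stages. The lower bounds allow biased estimates, adaptive stage sizes, and reuse of all labels. The matching methods are unbiased stratified samplers, which may use more than $H$ strata.

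## 1. Introduction

When a predicate is expensive, a counting query can afford to evaluate it on only a few objects. A pilot sample helps to place these evaluations, but it is paid for from the same budget. The next example shows the difficulty.

**Example 1 (sizing a pilot).** Suppose a classifier has ordered the rows of a table, and we want to approximate

```sql
SELECT COUNT(*) FROM Claims c WHERE suspicious(c);
```

In one database, half of the order contains no positives and the other half is evenly mixed. Pilot evaluations in the empty half are wasted, so the pilot should be small. In another database, positives are rare and lie in a narrow band of the order. A small pilot misses the band, so the pilot should be large. We must choose its size before seeing any label.

Walenz, Sintos, Roy, and Yang [1] proposed *learned stratified sampling* (LSS) for such queries. Its first sampling stage draws a pilot to choose $H$ contiguous strata and a Neyman allocation. Its second stage produces the estimate. Their theorems show how to approximately minimize the variance *estimated from the pilot*, and they choose the pilot's share of the budget by experiment.

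This leaves open how close the *true* error can come to that of the best design, and whether two stages are enough. We answer both questions for a given ordering, fixed $H\ge 3$, and sufficiently many objects.

As a baseline, we first tell the method the scale of the optimal variance. Here two stages are enough. A simple rule for cutting strata achieves an excess error that fully sequential methods can improve by only a constant factor.

Our main result concerns an unknown scale. No constant number of stages can then match the baseline. The best possible factor by which the excess error grows is as follows.

| Stages | 2 | 3 | 4 | $r$ |
|---|---|---|---|---|
| Factor | $\Theta(n^{1/6})$ | $\Theta(n^{1/21})$ | $\Theta(n^{1/66})$ | $\Theta(n^{2/(5\cdot3^{r-1}-3)})$ |

The loss can dominate the whole error. Any two-stage method with the optimal worst-case order of excess has mean squared error $\Omega(n^{-5/3})$ on some predicate for which a larger pilot gives $O(n^{-2})$. Better optimization of the strata cannot avoid this loss, and neither can reuse of the pilot's labels.

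## 2. Problem Definition

Let $\mathcal O$ be an ordered set of $N$ objects and $q:\mathcal O\to\{0,1\}$ an unknown predicate. We estimate the proportion $p$ of positive objects, so the count is $Np$. The ordering is fixed before sampling, and we assume nothing about its quality.

**Methods.** An *$r$-stage method* evaluates $q$ in at most $r$ batches and at most $n$ times in total. The size and content of each batch may depend on earlier labels and on random coins. These labels are its only information about $q$. The output $\hat p$ is any function of the labels and coins, and $\mathrm{MSE}(q)=\mathbb E(\hat p-p)^2$. The sampling phase of LSS is a two-stage method.

**The best design.** For a partition into contiguous strata, let $W_h$ be the fraction of objects in stratum $h$, let $p_h$ be its proportion of positives, and let $\sigma_h^2=p_h(1-p_h)$. Define

$$A(q)=\min\sum_hW_h\sigma_h,\qquad v^*(q)=\frac{A(q)^2}{n},$$

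where the minimum is over partitions into at most $H$ strata. Thus $v^*$ is the variance of Neyman allocation with the best strata, known variances, and no pilot cost. We omit the finite population correction, which is $O(1/N)$.

**Excess and scale.** The *excess* of a method on $q$ is $\mathrm{MSE}(q)-v^*(q)$. Put

$$M=\frac nH,\qquad K(q)=M\,A(q)^2,\qquad \Delta(K)=\frac{H}{n^2}(1+K)^{2/3}.$$

We call $K(q)\in[0,M/4]$ the *scale* of $q$. It is $v^*$ measured in units of $H/n^2$.

Throughout, $3\le H\le n$. The letters $c$ and $C$ denote positive absolute constants that may change between uses. "Sufficiently large $N$" refers to a threshold that depends on the other parameters but not on the method.

## 3. Baseline: Sampling at a Known Scale

### 3.1 A Two-Stage Method

Identify object $i$ with the interval $((i-1)/N,\,i/N]$. We sample points of $(0,1]$ independently and evaluate the objects containing them. For an integer $m\ge2H$, the method proceeds as follows.

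1. In the first stage, draw two independent uniform samples of $m$ points each.
2. Scan the first sample from left to right, keeping the numbers $X_0,X_1$ of negatives and positives in the current cell. Close the cell at the first point where $(X_0+1)(X_1+1)\ge m/H$, and start a new one. The final cell extends to $1$.
3. For each cell $I$, of length $W_I$, let $X_0',X_1'$ be its counts in the second sample. Set $g_I=(X_1'+1)/(X_0'+X_1'+2)$ and $s_I=\sqrt{g_I(1-g_I)}$.
4. Put $n'=n-3m-1$. In the second stage, draw $\lceil n'W_Is_I/\sum_JW_Js_J\rceil$ uniform points in each cell $I$. Return the sum of the cells' sample means, weighted by $W_I$.

There are at most $m+1$ cells, so rounding up respects the budget. The design takes $O(m\log m)$ time. We call this method **ProdCut** (for cutting by products of counts). The next theorem is proved in Appendix A.

**Theorem 1.** *Suppose $m\ge2H$ and $3m+1<n$. For every $N$ and $q$, ProdCut is unbiased and*

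$$\mathrm{MSE}(q)\le\frac{\big(A(q)+C\sqrt{H/m}\big)^2}{n-3m-1}.$$

This bound concerns the true variance and includes the cost of the pilot. Unlike the algorithms of [1], ProdCut may create more than $H$ strata.

### 3.2 The Limit for All Methods

A pilot that uses a fraction $\epsilon$ of the budget gives excess of order $K\epsilon+\sqrt{K/\epsilon}+1/\epsilon$, in units of $H/n^2$. This suggests taking $\epsilon$ of order $(1+K)^{-1/3}$. The resulting excess is optimal (see Appendix B).

**Theorem 2.** *Let $0\le K\le M/4$.*

*(a) An unbiased method with at most two stages, given $K$, has excess at most $C\Delta(K)$ on every $q$ with $K(q)\le K$.*

*(b) For sufficiently large $N$, every method, with any number of stages, has excess at least $c\Delta(K)$ on some $q$ with $K(q)\le K$.*

Hence $\Delta(K)$ is the right target at scale $K$. We say that a method has **penalty** $L$ if

$$\mathrm{MSE}(q)\le v^*(q)+L\,\Delta(K(q))\quad\text{for every }q.$$

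## 4. Sampling at an Unknown Scale

### 4.1 Lower Bounds

**Two stages.** The conflict in Example 1 applies to every two-stage method.

**Theorem 3.** *Let $n\ge64$, let $n^{-1/3}\le\epsilon\le1$, and let $N$ be sufficiently large. If a two-stage method has excess at most $\epsilon/n$ on every predicate, then some $q$ has*

$$v^*(q)\le\frac1{n^2}\qquad\text{and}\qquad\mathrm{MSE}(q)\ge\frac{c}{\epsilon n^2}.$$

For fixed $H$, ProdCut with $m$ of order $\epsilon n$ attains this trade-off up to constants. Taking $\epsilon$ of order $n^{-1/3}$ gives the separation stated in Section 1.

**More stages.** Follow a method while it sees only negatives. Suppose it has spent a fraction $\epsilon$ of its budget. Either half of the order could still contain positives at scale about $1/\epsilon$, and then the evaluations in the other half would be wasted. A method with penalty $L$ can therefore raise its spent fraction to only about $L\epsilon^{1/3}$ in the next stage.

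On the other hand, the fraction must reach about $1/L$ before the last stage. Otherwise, a narrow band of positives is found too late. These two requirements lead to the sequence

$$d_1=1,\qquad d_{r+1}=3d_r+3,\qquad\text{that is,}\quad d_r=\frac{5\cdot3^{r-1}-3}{2}.$$

Appendix C proves Theorem 3 and the following bound.

**Theorem 4.** *Let $r\ge2$ and let $N$ be sufficiently large. If an $r$-stage method has penalty $L$, then $L\ge c\,n^{1/d_r}/H$.*

### 4.2 A Matching Method

To match the bound, we estimate the scale before drawing the pilot. A *probe* draws $m$ uniform points, sorts them, and computes

$$\hat A=\frac1m\min\sum_h\sqrt{X_{0,h}X_{1,h}},\qquad Y=M\hat A^2\le M/4.$$

The minimum is over divisions of the points into at most $H$ consecutive groups, and $X_{y,h}$ counts label $y$ in group $h$. Dynamic programming finds it in $O(Hm^2)$ time.

Set $L=M^{1/d_r}$ and $\kappa_j=L^{d_{r-j}}$ for $0\le j\le r-1$. Assume $L\ge16$; Appendix D covers the remaining case. The method, which we call **MultiProbe**, has two steps.

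1. For $j=1,\dots,r-2$, run a probe of size $\lceil n/\kappa_j\rceil$, with result $Y_j$. Stop probing as soon as $Y_j>\kappa_j$. Let $\tilde K=\max(Y_j,\kappa_j)$ for the last probe run. If $r=2$, let $\tilde K=M$.
2. Set $\kappa=\tilde K^{1/3}/L$. Run ProdCut on the remaining budget with $m=\lceil n/\kappa\rceil$.

**Theorem 5.** *For every $r\ge2$ and every $N$, there is an unbiased $r$-stage method with penalty $C(n/H)^{1/d_r}$.*

The constants in Theorems 4 and 5 do not depend on $r$, which gives our main result.

**Corollary 1.** *Fix $H\ge3$ and let $N$ be sufficiently large. The best penalty with $r\ge2$ stages is $\Theta(n^{1/d_r})$, uniformly in $r$. It stays bounded as $n\to\infty$ if and only if $r\ge\log_3\log n-O(1)$.*

## 5. Related Work

**Adaptive Stratified Sampling.** The closest theory is by Carpentier and Munos. For $H$ fixed strata, they prove an $\Omega(H^{1/3}n^{-4/3})$ lower bound and match it sequentially up to a logarithmic factor [2]. They later compete with partitions from a fixed hierarchy [3]. These bounds concern the *pseudo-risk* $\sum_hW_h^2\sigma_h^2/n_h$, which can differ from the error when the allocation $n_h$ is adaptive. At the largest scale, Theorem 2 has their rate, and its combination of dense and sparse strata follows their construction. For binary labels, it applies to the actual error of arbitrary estimators, covers every scale, and has no logarithmic gap. Neither paper limits the number of stages.

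The cutting rule in ProdCut is related to the classical idea of equalizing $W_h\sigma_h$ [4]. Its analysis uses the smoothed exponential loss familiar from boosting [5].

**Pilots and Batches.** Zhao [6] analyzes multi-stage Neyman allocation for two fixed groups under bounded kurtosis, an assumption that excludes arbitrarily rare positives. Cai and Rafi [7] and Yamin [8] study allocation from small pilots. In databases, ABae [9] uses two stages with strata defined by a proxy.

Polynomial losses for a fixed number of batches, and a $\log\log$ threshold, are known for bandits [10, 11]. Using one hard instance per stage is an idea from that literature. The cause of the loss is different here. Two stages already attain the worst-case rate, and further stages are needed to adapt to the scale. We know of no earlier version of Corollary 1.

## 6. Conclusion and Future Work

For a fixed number $H\ge3$ of benchmark strata and a large ordered set, the two-stage structure of LSS is optimal up to constants when the scale is known. It loses a polynomial factor in excess error when the scale is unknown, and we have found that factor for every number $r\ge2$ of stages.

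We have not optimized the constants, so our results do not measure the loss at practical budgets. The exact dependence of the penalty on a growing $H$ remains open, as does the case where $n$ is comparable to $N$. Our hard predicates need not have positive rates that increase along the order. Assuming that they do, or retraining the classifier between stages, may change the exponents.

## Appendix A. Details on ProdCut

Write $\|Z\|=(\mathbb EZ^2)^{1/2}$. For a uniform sample of $m$ points and an interval $I$, let $X_y(I)$ count the points in $I$ with label $y$. Put $\mu_y(I)=\mathbb EX_y(I)$ and $\ell(I)=\mu_0+\mu_1=mW_I$. Then $\sqrt{\mu_0\mu_1}=mW_I\sigma_I$. Define

$$\Xi(x)=2+\sup_{I\ni x,\ y\in\{0,1\}}\max\{0,\ \mu_y(I)-2X_y(I),\ X_y(I)-2\mu_y(I)\}.$$

For every interval $I$ and every $x\in I$, this definition gives

$$\frac1{\Xi(x)}\le\frac{\mu_y(I)+1}{X_y(I)+1}\le\Xi(x).\tag{1}$$

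**Lemma 1.** *For every fixed $x$, $\|\Xi(x)\|\le C$.*

*Proof.* By splitting intervals at $x$, it suffices to treat one label and the intervals extending from $x$ in one direction. These intervals are nested. Index them by their expected count $t\in[0,t_{\max}]$, and let $B_t$ be the observed count.

Put $D_t=\max(t-2B_t,\,B_t-2t)$. Since $B_t$ is nondecreasing, $\sup_tD_t\le2+\max_{t\in G}D_t$, where $G$ consists of $t_{\max}$ and the integers in $[0,t_{\max}]$. The binomial bound $\mathbb Ee^{sB_t}\le\exp(t(e^s-1))$, with $s=-1$ and $s=1/2$, gives $\mathbb Ee^{D_t/2}\le2e^{-t/8}$. Summing over $G$ bounds an exponential moment of the supremum. ∎

**Proof of Theorem 1.** Every cell receives fresh samples, so the estimate is unbiased given the first stage. Its conditional variance is at most

$$\frac1{n'}\Big(\sum_IW_Is_I\Big)\Big(\sum_I\frac{W_I\sigma_I^2}{s_I}\Big)\le\frac{Z^2}{n'},\qquad Z=\frac12\sum_IW_I\Big(s_I+\frac{\sigma_I^2}{s_I}\Big).$$

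We must show that $\|Z\|\le A+C\sqrt{H/m}$.

*One cell.* Condition on the first sample, which fixes the cells. Let $z_I$ be $m$ times the contribution of cell $I$ to $Z$. From $\sigma_I^2\le p_I(1-g_I)^2+(1-p_I)g_I^2$, we get

$$2z_I\le\mu_1\sqrt{\frac{X_0'+1}{X_1'+1}}+\mu_0\sqrt{\frac{X_1'+1}{X_0'+1}}.\tag{2}$$

If $\mu_1>0$, shifting indices in the multinomial probabilities gives $\mathbb E[X_0'/(X_1'+1)]\le\mu_0/\mu_1$ and $\mathbb E[1/(X_1'+1)]\le1/\mu_1$. The same holds with the labels exchanged. Hence

$$\|z_I\|\le\tfrac12\sqrt{\mu_1(\mu_0+1)}+\tfrac12\sqrt{\mu_0(\mu_1+1)}\le P_I,\qquad P_I=\sqrt{(\mu_0+1)(\mu_1+1)}.$$

We also have

$$\|z_I\|\le\sqrt{\mu_0\mu_1}+2\ell/P_I.\tag{3}$$

For $\ell\ge1$, this follows from $P_I-\sqrt{\mu_0\mu_1}\le(\ell+1)/P_I$. For $\ell<1$, dropping the denominators in (2) gives $\|z_I\|\le\ell$, and $P_I\le2$.

*All cells.* Put $T=m/H\ge2$. One point at most doubles $(X_0+1)(X_1+1)$. This product is therefore below $2T$ in every cell, and it is at least $T$ in all but the final cell.

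Let $x_h$ be the right endpoints of the optimal strata, including $1$. A cell containing $x_h$ has $P_I\le\Xi(x_h)\sqrt{2T}$ by (1). Every other cell lies within one optimal stratum and is not the final cell. For such a cell, (1) gives $\ell/P_I\le mT^{-1/2}\int_I\Xi$. By Cauchy–Schwarz within each optimal stratum, the sum of $\sqrt{\mu_0\mu_1}$ over these cells is at most $mA$.

By (3) and Minkowski's inequality, the conditional norm of $Z$ is at most

$$A+\frac2{\sqrt T}\int_0^1\Xi(x)\,dx+\frac{\sqrt{2T}}m\sum_h\Xi(x_h).$$

Now take the norm over the first sample and apply Lemma 1. Since $T^{-1/2}=H\sqrt T/m=\sqrt{H/m}$, the theorem follows. ∎

We record a consequence for later use. Suppose $m=\lceil n/\kappa\rceil\ge2H$, and suppose that $3m+1$ plus any earlier evaluations equals $\phi n$, with $\phi\le1/2$. Writing $K=K(q)$ and using $1/(1-\phi)\le1+2\phi$, we obtain

$$\mathrm{MSE}(q)-v^*(q)\le\frac{CH}{n^2}\big(K\phi+\sqrt{K\kappa}+\kappa\big).\tag{4}$$

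Note also that $3m+1\le7n/\kappa$.

## Appendix B. Details on the Known-Scale Bounds

**Proof of Theorem 2(a).** If $M$ exceeds a suitable constant, apply (4) with $\kappa=16(1+K)^{1/3}$ and $\phi\le7/\kappa$. Otherwise, uniform sampling has variance at most $1/(4n)\le CH/n^2$. ∎

**Random predicates.** In all lower bounds we may clip $\hat p$ to $[0,1]$. We first draw parameters specifying at most $H$ intervals, with weights $W_h$ and rates $\rho_h$. We then label objects independently at those rates. Put

$$\bar p=\sum_hW_h\rho_h,\qquad\bar A=\sum_hW_h\sqrt{\rho_h(1-\rho_h)}.$$

Given the parameters, $\mathbb E\sigma_h^2\le\rho_h(1-\rho_h)$, so Minkowski's inequality gives $\mathbb EA^2\le\bar A^2$. As $N\to\infty$, the value $\sum_hW_h\sigma_h$ of this partition converges in probability to $\bar A$. Also $\mathbb E(p-\bar p)^2\le1/N$, so

$$\mathbb E(\hat p-p)^2=\mathbb E(\hat p-\bar p)^2+o(1)$$

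uniformly over methods. Here and below, $o(1)$ refers to $N\to\infty$, and it also absorbs the rounding of intervals to whole objects.

Let $\mathcal D$ denote the method's coins and observations. Suppose the order is divided into blocks that are generated independently. Given the coins, each possible transcript just prescribes some labels in each block, so the blocks remain independent given $\mathcal D$. If block $b$ contributes $\bar p_b$ to $\bar p$, then

$$\mathbb E(\hat p-\bar p)^2\ge\sum_b\mathbb E\operatorname{Var}(\bar p_b\mid\mathcal D).\tag{5}$$

We call the $b$-th term the *risk* of block $b$.

**Dense blocks.** For $16\le k\le n/4$, put $\theta_0=\sqrt{k/n}$ and $\delta=\theta_0k^{-1/4}$. A *$k$-dense block* has weight $1/2$ and rate $\sin^2\theta$, where $\theta$ has density

$$\delta^{-1}\cos^2\!\big(\pi(\theta-\theta_0)/(2\delta)\big)\quad\text{on }[\theta_0-\delta,\theta_0+\delta].$$

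It contributes $A_0=\frac14\sin2\theta$ to $\bar A$. Since $\theta\le3\theta_0/2\le3/4$, we have $A_0\le3\theta_0/4$, and the rate is at most $3k/n$.

**Lemma 2.** *Let $U$ be the expected number of evaluations outside a $k$-dense block. Its risk $R$ satisfies*

$$n^2R\ge n\,\mathbb EA_0^2+\frac{kU}{16n}-\sqrt k.$$

*Proof.* We use the van Trees inequality [12]. For a smooth model with Fisher information $\mathcal I(\theta)$, and a smooth prior that vanishes at its endpoints and has information $\mathcal I_0$, every estimator of $\psi(\theta)$ has average squared error at least $(\mathbb E\psi')^2/(\mathbb E\mathcal I+\mathcal I_0)$.

Here $\psi=\frac12\sin^2\theta$, so $\psi'=2A_0$, and $\mathcal I_0=\pi^2/\delta^2$. Each newly evaluated object of the block has information $4$. The scores of successive labels are martingale differences, so $\mathbb E\mathcal I\le4(n-U)$. With $a=\mathbb EA_0$ and $J=\pi^2/(4\delta^2)$, we get

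$$n^2R\ge\frac{n^2a^2}{n-U+J}\ge na^2+a^2U-a^2J.$$

We have $\theta_0/4\le a\le\theta_0/2$. Hence $a^2U\ge kU/(16n)$ and $a^2J\le\pi^2\sqrt k/16$. Finally, $A_0$ is $\frac12$-Lipschitz in $\theta$, so $n\operatorname{Var}A_0\le n\delta^2/4=\sqrt k/4$. The lemma follows because $\pi^2/16+1/4<1$. ∎

**Lemma 3.** *Suppose a block is active with probability $\alpha\le1/2$ and is entirely negative otherwise. When active, it contributes $\beta$ to $\bar p$, and each of its objects is positive with marginal probability $\rho$. If it receives $u$ evaluations in expectation, its risk is at least $\frac{\alpha\beta^2}4(\frac12-2\rho u)$.*

*Proof.* By Markov's inequality, with probability at least $\frac12-2\rho u$ the block is inactive and receives at most $1/(2\rho)$ evaluations. An active block would give the same labels with probability at least $1/2$. On this event, the posterior probability of being active is therefore in $[\alpha/2,\alpha]$, and the posterior variance is at least $\alpha\beta^2/4$. ∎

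**Proof of Theorem 2(b).** Let $K_0$ be a sufficiently large absolute constant.

*Case $K<K_0$.* Use $B=\lfloor(H-1)/2\rfloor\ge H/4$ equal blocks, each divided into $D=\lceil8n/B\rceil$ equal slots. Independently in each block, with probability $1/2$, make one uniformly chosen slot entirely positive. All other objects are negative.

Every resulting predicate has $A=0$. In Lemma 3 we have $\rho=1/D$ and $\beta=1/(BD)\ge1/(9n)$. By (5), the average error is at least

$$\frac{\beta^2}8\Big(\frac B2-\frac{2n}D\Big)\ge\frac{cH}{n^2}.$$

*Case $K\ge K_0$.* Make one half of the order $k$-dense with $k=HK$, so that $\theta_0^2=K/M$. Divide the other half into $B=H-1$ equal blocks. Each is independently active with probability $\alpha=2^{-18}$, and an active block has rate $\rho=64K^{1/3}/M$.

These $B$ blocks contribute some $A_1\le\sqrt\rho/2$ to $\bar A$, with $\mathbb EA_1\le\alpha\sqrt\rho/2$. For large $K_0$ we have $\sqrt\rho\le\theta_0/4$. Thus $\bar A\le7\theta_0/8$, and $K(q)\le K$ with probability $1-o(1)$. Moreover,

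$$n\mathbb E\bar A^2-n\mathbb EA_0^2\le2n\theta_0\mathbb EA_1\le2^{-15}HK^{2/3}.$$

If $U\ge B/(8\rho)$, then the term $kU/(16n)$ in Lemma 2 is at least $2^{-14}HK^{2/3}$. Otherwise, apply Lemma 3 with $\beta=\rho/(2B)$. The $B$ blocks then have total risk at least $\alpha\beta^2B/16\ge2^{-12}HK^{2/3}/n^2$. In either case, (5) gives

$$n^2\,\mathbb E[\mathrm{MSE}(q)-v^*(q)]\ge2^{-15}HK^{2/3}-\sqrt{HK}-o(1)\ge cHK^{2/3}.$$

Predicates with $K(q)>K$ contribute $o(1)$ to this average, so some predicate with $K(q)\le K$ has the required excess. ∎

## Appendix C. Details on the Stage Lower Bounds

Run an $r$-stage method on the all-negative predicate. Let $t_j$ be the number of evaluations in its first $j$ stages, with $t_0=0$. These numbers depend only on its coins.

**Lemma 4.** *Let $\kappa$ be a positive integer with $\kappa^2\le n$. Suppose $\Pr[t_{r-1}\le n/(6\kappa)]\ge1/2$. For sufficiently large $N$, some $q$ has $nA(q)^2\le1$ and $\mathrm{MSE}(q)\ge c\kappa/n^2$.*

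*Proof.* Divide the order into $\kappa$ equal windows and choose one uniformly. Give it one of the rates

$$\rho_0=\frac{\kappa^2}{4n},\qquad\rho_1=\rho_0(1+\kappa^{-1/2}),$$

each with probability $1/2$. All other objects are negative. This uses at most three intervals, and $n\bar A^2\le n\rho_1/\kappa^2\le1/2$. So $nA^2\le1$ with probability $1-o(1)$.

Fix coins with $t_{r-1}\le n/(6\kappa)$. By Markov's inequality, at least half of the windows satisfy both of the following in the all-negative run:

- they receive at most $2n/(3\kappa^2)$ evaluations in the first $r-1$ stages;
- they receive at most $4n/\kappa$ evaluations in stage $r$.

Fix such a window. Under either rate, the first $r-1$ stages see only negatives with probability at least $2/3$. On that event, stage $r$ evaluates the same objects as in the all-negative run. The two conditional laws $P_0,P_1$ of its labels satisfy

$$\mathrm{KL}(P_1\|P_0)\le\frac{4n}\kappa\cdot\frac{(\rho_1-\rho_0)^2}{\rho_0(1-\rho_0)}\le2.$$

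The Bretagnolle–Huber inequality [13] states that $\sum\min(P_0,P_1)\ge\frac12e^{-\mathrm{KL}(P_1\|P_0)}$. So the two laws have common mass at least $e^{-2}/2$.

The two values of $\bar p$ differ by $\sqrt\kappa/(4n)$, and any output is at least half this distance from one of them. Averaging over rates, windows, and coins gives $\mathbb E(\hat p-\bar p)^2\ge c\kappa/n^2$. Predicates with $nA^2>1$ contribute only $o(1)$. ∎

**Proof of Theorem 3.** Make one half of the order $(n/4)$-dense and the other half negative. Lemma 2 and the assumed excess give $U/64\le\epsilon n+\sqrt n/2+o(1)$, so $U\le128\epsilon n$.

This holds for either choice of the dense half, and the first stage does not depend on that choice. Hence $\mathbb Et_1\le256\epsilon n$, and $t_1\le512\epsilon n$ with probability at least $1/2$.

If $\kappa=\lfloor1/(3072\epsilon)\rfloor$ is positive, apply Lemma 4. Otherwise $\epsilon$ is bounded below by a constant, and Theorem 2(b) with $K=0$ suffices. ∎

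**Proof of Theorem 4.** Put $\Lambda=\max(1,HL)$. Theorem 2(b) with $K=0$ gives $L\ge c$, so $\Lambda\le CHL$. The penalty assumption implies that every $q$ satisfies

$$n^2\,\mathrm{MSE}(q)\le nA^2+\Lambda(1+nA^2)^{2/3}.\tag{6}$$

Let $\lambda=8\lceil C_1\Lambda\rceil$ for a large absolute constant $C_1\ge128$. It suffices to prove that $\lambda^{d_r}>n$. Suppose not, and define

$$k_j=\frac{\lambda^{d_{r-j}}}{8^{r-j}},\qquad b_j=\frac n{6k_j}\qquad(0\le j\le r-1).$$

Then $16\le k_j\le n/4$ for $j\le r-2$. For $j\ge1$, the recurrence for $d_r$ gives

$$k_j/k_{j-1}^{1/3}=2\cdot4^{-(r-j)}/\lambda.\tag{7}$$

*One stage.* Fix $1\le j\le r-1$ and put $k=k_{j-1}$. Make one half of the order $k$-dense and the other half negative. Then $\bar A=A_0$ and $1+nA_0^2\le k$. Averaging (6), and using Jensen's inequality and Lemma 2, gives

$$\frac{kU}{16n}\le\sqrt k+\Lambda k^{2/3}+o(1)\le2\Lambda k^{2/3}.$$

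So $U\le32\Lambda nk^{-1/3}$ for either choice of the dense half.

Now fix coins with $t_{j-1}\le b_{j-1}$. The rate is at most $3k/n$, so the first $j-1$ stages see only negatives with probability at least $1/2$. In that case, the first $t_j$ evaluations coincide with those of the all-negative run. Each of them lies outside the dense half for one of the two choices. Adding the two bounds on $U$ gives

$$\mathbb E\big[t_j\mathbf 1\{t_{j-1}\le b_{j-1}\}\big]\le128\Lambda nk_{j-1}^{-1/3}.$$

By Markov's inequality and (7),

$$\Pr[t_j>b_j,\ t_{j-1}\le b_{j-1}]\le1536\cdot4^{-(r-j)}\Lambda/\lambda.$$

*All stages.* These probabilities sum to at most $512\Lambda/\lambda\le1/2$. Since $t_0\le b_0$, we have $t_{r-1}\le b_{r-1}$ with probability at least $1/2$.

Apply Lemma 4 with $\kappa=k_{r-1}=\lambda/8$, which is an integer with $\kappa^2\le n$. It gives a predicate with $nA^2\le1$ and $n^2\mathrm{MSE}\ge cC_1\Lambda$. But (6) gives $n^2\mathrm{MSE}\le3\Lambda$. This is a contradiction for large $C_1$. ∎

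## Appendix D. Details on MultiProbe

Fix $q$ and write $K=K(q)$.

**Lemma 5.** *A probe of size $m\ge n/\kappa$ satisfies $\mathbb EY\le K$ and $\mathbb E[K/(Y+\kappa)]\le C$.*

*Proof.* In each optimal stratum, $\mathbb E[X_0X_1]\le\mu_0\mu_1$. Grouping the points by these strata and applying Minkowski's inequality gives $\|\hat A\|\le A$. This is the first claim.

For the second, extend the groups that attain $\hat A$ to intervals $I_h$ partitioning $(0,1]$. Their boundaries may split objects, but $mA\le\sum_h\sqrt{\mu_0(I_h)\mu_1(I_h)}$ still holds. Indeed, the sum is concave in the boundaries while each stays within one object. It therefore has a minimum with all boundaries at object endpoints.

Let $\xi_h=\inf_{I_h}\Xi$, so that $\mu_y\le2X_y+\xi_h$ on $I_h$. If $\min(\mu_0,\mu_1)\le2\xi_h$, then $\mu_0\mu_1\le2\xi_h\ell$. Otherwise $\mu_y\le4X_y$ for both labels. In both cases,

$$\sqrt{\mu_0\mu_1}\le4\sqrt{X_0X_1}+\sqrt{2\xi_h\ell}.$$

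Put $\bar\Xi=\int_0^1\Xi\ge2$. Summing over $h$ and applying Cauchy–Schwarz gives $A\le4\hat A+\sqrt{2H\bar\Xi/m}$. Thus

$$K\le32Y+4\bar\Xi\kappa\le16\,\bar\Xi\,(Y+\kappa),$$

and Lemma 1 completes the proof. ∎

**Proof of Theorem 5.** First assume $L=M^{1/d_r}\ge16$. We have $\kappa_0=M$, $\kappa_j=\kappa_{j-1}^{1/3}/L$, and $\kappa_{r-2}=L^6$. In particular, the $\kappa_j$ decrease by a factor of at least $2$ at each step.

*Feasibility.* Since $L^6\le\tilde K\le M$, we have $L\le\kappa\le M^{1/3}$, and so $m\ge2H$. Let $R_j$ be the event that probe $j$ is run. The fraction $\phi$ in (4) satisfies

$$\phi\le\sum_{j=1}^{r-2}\frac{2\cdot\mathbf 1\{R_j\}}{\kappa_j}+\frac7\kappa\le\frac8L\le\frac12.$$

The method uses at most $r$ stages. Given the probes, it is unbiased and satisfies (4). It remains to bound $K\,\mathbb E\phi$ and $\mathbb E\kappa$.

*Number of probes.* Imagine that all probes are drawn in advance, so that $R_j$ is independent of $Y_j$. For $j\ge2$, the event $R_j$ implies $Y_{j-1}\le\kappa_{j-1}$. Lemma 5 then gives

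$$K\Pr[R_j]\le C\min(K,\kappa_{j-1}).\tag{8}$$

This also holds for $j=1$, since $K\le\kappa_0$. Call an index $j$ *early* if $\kappa_j\ge K$ and *late* otherwise. By (8) and geometric decrease, $\sum_{j\text{ late}}\Pr[R_j]\le C$.

*Cost of the probes and pilot.* We may assume $K>0$ here. By (8),

$$K\sum_j\frac{\Pr[R_j]}{\kappa_j}\le CL\sum_j\min(K,\kappa_{j-1})\,\kappa_{j-1}^{-1/3}\le CLK^{2/3}.$$

Lemma 5 and Jensen's inequality give $\mathbb E\max(Y_j,\kappa_j)^{-1/3}\le CK^{-1/3}$. Counting the index $0$ as early, to cover $r=2$, we get

$$\mathbb E\tilde K^{-1/3}\le\sum_{j\text{ early}}\kappa_j^{-1/3}+CK^{-1/3}\sum_{j\text{ late}}\Pr[R_j]\le CK^{-1/3}.$$

Since $1/\kappa=L\tilde K^{-1/3}$, these bounds give $K\,\mathbb E\phi\le CLK^{2/3}$.

*Accuracy of the design.* Either $\tilde K=L^6$, or $\tilde K=Y_j>\kappa_j$ for the last probe. From $\mathbb EY_j\le K$ we obtain

$$\mathbb E\big[Y_j^{1/3}\mathbf 1\{Y_j>\kappa_j\}\big]\le\min\big(K\kappa_j^{-2/3},\,K^{1/3}\big).$$

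Use the first bound for early indices and the second, multiplied by $\Pr[R_j]$, for late indices. This gives $\mathbb E\tilde K^{1/3}\le L^2+CK^{1/3}$, so $\mathbb E\kappa\le L+CK^{1/3}$. By Jensen's inequality,

$$\mathbb E\big[K\phi+\sqrt{K\kappa}+\kappa\big]\le CL(1+K)^{2/3}.$$

Together with (4), this proves that the method has penalty $CL$.

Finally, suppose $M^{1/d_r}<16$. If $M<16^6$, uniform sampling has constant penalty. Otherwise, run MultiProbe with the largest $r'\ge2$ for which $M^{1/d_{r'}}\ge16$. Then $r'<r$. Since $d_{r'+1}\le4d_{r'}$, we have $M^{1/d_{r'}}<16^4$, so the penalty is again constant. ∎
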